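# Spare Experts Break the Square-Root Barrier of Linear Routing: Bounds on Optimal Sparsity for Additive Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with Sparse Mixture-of-Experts (SMoE) models suggest that tasks composed of more skills need more active experts. We ask how many must be active for the router to find every required expert on every composition. In our model there are $T$ skills with one expert each, an input is a sum of at most $M\le d$ skill embeddings in $\mathbb R^d$, and the router is linear. The embeddings and the router may be chosen freely.

For $6d\le T\le \mathrm{poly}(d)$, activating exactly $M$ experts works only up to $M=\Theta(\sqrt d)$, in line with the known barrier for reading superposed features linearly. We prove that activating $(1+\eta)M$ experts, for any fixed $\eta\in(0,1]$, breaks this barrier. The attainable order $M$ becomes $\Theta(d)$ when $T=O(d)$, at least $d^{2/3-O(\delta)}$ when $T=d^{1+\delta}$, and at least $d^{1/2+\gamma}$ for every polynomial $T$, where $\gamma>0$ depends on the degree.

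We also prove lower bounds that assume no margin, norm or precision. When $T/d$ exceeds an absolute constant, at least $\Omega(M^2/d)-1$ spare experts are necessary. Once $M$ exceeds a constant times $d^{3/4}$, an $\Omega((M/d)^3)$ fraction of all experts must be active.

## 1 Introduction

An SMoE layer scores its $T$ experts with a linear router and evaluates only the $k$ with the highest scores [2]. Larger $k$ costs more computation, so one wants the smallest value that works.

The choice is especially delicate for **compositional generalization**, where familiar skills must be used in unfamiliar combinations. Zhao et al. [1] observed that the best $k$ roughly tracks the number $M$ of composed skills. They also found that a pretrained model can improve on harder compositions when $k$ is raised at inference, and they hypothesized that experts specialize in individual skills. Their analysis balances a postulated approximation error against an upper bound on estimation error, so it does not establish which values of $k$ are necessary.

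If the specialization hypothesis holds, then $k\ge M$ is clearly necessary. Whether $k=M$ suffices depends on the router, which must identify the $M$ skills from one $d$-dimensional representation. This is nontrivial when $T>d$, as with very fine-grained experts [10] or low-rank routers [9]. Known results are discouraging: reading every one of $M$ superposed features linearly takes about $M^2$ dimensions [12]. A top-$k$ router, however, can afford some wrong experts as long as it misses no right one. **How many spare experts does a linear router need to handle all compositions of order $M$?**

We study this question for additive inputs and one expert per skill, optimizing over embeddings and routers. Our results, all for $M\le d$, are the following.

- **A few spare experts break the barrier** (Theorem 1). At any fixed ratio $T/d$, one percent of spare experts is enough for $M=\Theta(d)$. Two further constructions beat $\sqrt d$ by a polynomial factor when $T/d$ is polynomially large.
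- **Spare experts are necessary** (Theorem 2). If $T\ge2000d$, every linear router needs $k\ge M-1+\Omega(M^2/d)$.
- **Their power is limited** (Theorems 3 and 4). Above order $d^{3/4}$, every linear router needs $k=\Omega(T(M/d)^3)$. For nonnegative routers with a fixed threshold, the dependence of our first construction on $T/d$ is optimal up to a constant in the exponent.

The table gives the largest order $M\le d$ that can be routed, for fixed $\eta\in(0,1]$.

| Number of experts, $T\ge 6d$ | With $k=M$ | With $k\le(1+\eta)M$ |
|---|---|---|
| $T=O(d)$ | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| $T=o(d\log d)$ | $\Theta(\sqrt d)$ | $d^{1-o(1)}$ |
| $T=d^{1+\delta}$, fixed $\delta\in(0,1/16)$ | $\Theta(\sqrt d)$ | $\Omega(d^{2/3-8\delta/3})$ and $O(d^{1-\delta/2})$ |
| $T=d^A$, fixed $A\ge3/2$ | $\Theta(\sqrt d)$ | $d^{1/2+\Omega(1/\log 2A)}$ and $O(d^{3/4})$ |

In this model there is therefore a wide range of orders for which the optimal sparsity is strictly larger than $M$, yet asymptotic to $M$.

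## 2 Related Works

**Compositional Generalization.** Skill-Mix [3] tests whether language models can combine prescribed skills. Schug et al. [4] give conditions under which modular networks identify the modules of a teacher. Evidence that harder tasks benefit from more experts appears in [1, 5]. We require success on all compositions, so our guarantees cover any held-out set.

**Theory of Mixture-of-Experts.** Boix-Adserà and Rigollet [6] show that finer experts increase expressivity. Ghosh et al. [7] prove oracle inequalities for sparse routing. He et al. [8] show that several active experts can express local mixtures that one expert cannot. Wong et al. [9] bound the router rank needed to realize many top-$k$ assignments with a margin. Our subject is the gap between the number of experts needed and the number activated.

**Linear Readout from Superposition.** The closest work is by Garg, Kleinberg and Peng [12], who formalize superposition [11] as compressed sensing with a linear decoder. Recovering every coordinate of every bounded $M$-sparse vector to small constant accuracy takes dimension between $\Omega(M^2\log(T/M)/\log M)$ and $O(M^2\log T)$, for $T$ sufficiently large. They also treat thresholded decoders. Theorem 1 shows that the quadratic cost is avoidable if $\eta M$ coordinates may be overestimated, even when none may be underestimated.

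Two other relaxations were already known to avoid this cost. Linear thresholding succeeds on suitable *random* inputs [13]. In group testing, $O(M\log T)$ tests yield a list of $O(M)$ candidates in the worst case [14, 15], but the decoder takes a *minimum* over tests. We keep both the worst-case guarantee and the linear scores.

**Techniques.** Our first construction uses sparse expanders, as in [16]. It gives different items different numbers of hashes, as weighted Bloom filters [17] do for another purpose. The other constructions use a fingerprint argument in the tradition of [18] and hypercontractivity [19]. The last step of Theorem 2 combines Turán's theorem with a rank bound for perturbed identity matrices [20], following [12]. Theorem 3 uses a form of dependent random choice [21].

## 3 Theoretical Analysis

We set up the model, state the constructions, and then bound the optimal sparsity from below. The letters $c,C$ denote positive absolute constants whose values may change, and logarithms are natural.

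### 3.1 Preliminaries

**Compositional Inputs.** There are $T\ge d$ skills, and we write $\lambda=T/d$. A composition of order at most $M$ is a set $S\subseteq[T]$ with $|S|\le M$.

**Assumption 1.** Skill $i$ has an embedding $e_i\in\mathbb R^d$ and can be executed only by expert $i$. The router receives $x_S=\sum_{i\in S}e_i$.

**Sparse Routing.** The layer activates the experts with the $k$ largest logits and weights them by a softmax.

**Assumption 2.** The logits are $g_j(S)=\langle r_j,x_S\rangle+\beta_j$, with $r_j\in\mathbb R^d$ and $\beta_j\in\mathbb R$.

We call $(e_i,r_i,\beta_i)_{i\le T}$ a *scheme*. It is *tied* if $r_i=e_i$ for all $i$.

**Definition 1 (Optimal Sparsity).** A scheme *routes order $M$ at sparsity $k$* if
$$|\{j: g_j(S)\ge g_i(S)\}|\le k\qquad\text{whenever } |S|\le M \text{ and } i\in S .$$
Let $k^*=k^*(M,T,d)$ be the least $k$ for which such a scheme exists.

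**Remark.** This is the condition for zero approximation error with specialized experts. Suppose the target is $\sum_{i\in S}o_i$ for orthonormal vectors $o_i$, and expert $j$ outputs an arbitrary scalar function of the input times $o_j$. Each missed skill adds $1$ to the squared error.

Conversely, a small perturbation of the embeddings preserves Definition 1 and makes $S\mapsto x_S$ injective. Expert $j$ can then output $\mathbf 1\{j\in S\}o_j$ divided by its gate weight, and the error is zero. A fixed priority order for breaking ties can be absorbed into the biases.

**Baseline.** Splitting the skills evenly into $d$ groups, with one coordinate for each group, gives
$$M\le k^*\le M\lceil\lambda\rceil. \tag{1}$$

### 3.2 Routing Error Analysis

Write $G_{jl}=\langle r_j,e_l\rangle$. The *interference* of a set $S$ at expert $j$ is $I_j(S)=\sum_{l\in S\setminus\{j\}}G_{jl}$.

**Definition 2 (One-Sided Scheme).** Let $\varepsilon,\eta\in(0,1]$. An $(M,\varepsilon,\eta)$*-scheme* has zero biases and satisfies $G_{jj}=1$ and $G_{jl}\ge0$ for all $j,l$. In addition, whenever $|S|\le M$, at most $\eta|S|$ indices $j\in[T]$ have $I_j(S)\ge\varepsilon$.

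In such a scheme every required expert has logit at least $1$, and at most $\eta|S|$ others reach $\varepsilon$. Hence $k^*\le(1+\eta)M$. The same weights handle each smaller composition with at most $(1+\eta)|S|$ active experts. They also do so if the embeddings are added with arbitrary amplitudes in $[\varepsilon,1]$.

Our main result constructs these schemes far beyond order $\sqrt d$.

**Theorem 1.** *Let $T=\lambda d\ge d$ and $\varepsilon,\eta\in(0,1]$. An $(M,\varepsilon,\eta)$-scheme exists in each of the following cases.*

*(a) $M\le d\,(\varepsilon\eta/2)^{C\lambda/\varepsilon}$. The scheme can be tied, with nonnegative embeddings.*

*(b) $\sqrt d\le M\le c\,(\varepsilon\eta)^2\,d^{2/3}\lambda^{-8/3}$.*

*(c) $T\le d^A$, $M\le d^{1/2+\gamma}$ and $\varepsilon,\eta\ge d^{-\gamma}$, where $A\ge1$, $\gamma=c/\log(2A)$ and $d\ge d_0(A)$. The scheme can be tied.*

All proofs are in Appendix A. The intuition for (a) is as follows. Nonnegative embeddings ensure that no required expert is ever pushed down. They create a different danger: a few skills can overload a shared coordinate and lift every expert that reads it.

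We therefore use embeddings of geometrically different densities. An expert can then be lifted through one coordinate only with the help of skills much denser than itself. Those skills have very small entries, so many of them are spent for each expert lifted. Parts (b) and (c) keep the interference nonnegative but allow signed embeddings.

### 3.3 Optimal Sparsity Analysis

#### 3.3.1 Necessity of Spare Experts

A top-$k$ router has no fixed threshold, and its logits may lie on very different scales. The next two theorems allow both features.

**Theorem 2.** *Let $M\le d$, under Assumptions 1 and 2.*

*(a) If $T\ge6d$ and $k^*=M$, then $M\le1+\sqrt{3d}$.*

*(b) If $T\ge2000d$, then $k^*\ge M-1+cM^2/d$.*

#### 3.3.2 Limits of Spare Experts

**Theorem 3.** *Let $M\le d\le T$, under Assumptions 1 and 2. Then*
$$\frac{k^*}{T}+\frac1M\ \ge\ c\left(\frac Md\right)^3 .$$

For schemes of the kind built in Theorem 1(a), a stronger bound holds.

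**Theorem 4.** *Let $C\sqrt d\le M\le d\le T$. Suppose all $e_i,r_i$ have nonnegative entries and $\langle r_i,e_i\rangle\ge1$. Suppose also that, whenever $|S|\le M$, at most $k$ experts have $\langle r_j,x_S\rangle\ge1$. Then*
$$k\ \ge\ \frac{c\,MT}{d\log(ed/M)} .$$

For such schemes, $k\le2M$ forces $M\le C\sqrt d+Cde^{-c\lambda}$. Thus the exponential dependence on $\lambda$ in Theorem 1(a) is unavoidable in its class. Parts (b) and (c) show that general schemes are not subject to this bound.

#### 3.3.3 Order–Sparsity Trade-off

**Corollary 5.** *Let $2000d\le T\le d^A$ and $d\ge d_0(A)$, with $\gamma$ as in Theorem 1. Under Assumptions 1 and 2, the following bounds hold.*

| Order of composition | Optimal sparsity |
|---|---|
| $M\le\sqrt d/(7A)$ | $k^*=M$ |
| $C\sqrt d\le M\le2^{-C\lambda}d$ | $cM/d\le k^*/M-1\le2(M/d)^{c/\lambda}$ |
| $C\sqrt d\le M\le d^{1/2+\gamma}$ | $cM/d\le k^*/M-1\le d^{-\gamma}$ |
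| $Cd^{3/4}\le M\le d$ | $c(M/d)^3\le k^*/T\le2M/d$ |

The first row is the classical construction of Kautz and Singleton [22].

**$M$ Dependence (Order of Composition).** At a fixed ratio $T/d$, the second row shows that the relative overhead lies between two positive powers of $M/d$. The near-proportionality reported in [1] thus persists up to linear order in this model, although exact equality fails at order $\sqrt d$.

**$d$ Dependence (Router Dimension).** At a fixed ratio $T/d$, one percent of spare experts lowers the required dimension from $\Theta(M^2)$ to $O(M)$.

**$T$ Dependence (Number of Experts).** In the third row, polynomially many experts cost only $o(M)$ spare activations. In the fourth row, $k^*$ lies between two multiples of $T$ that depend only on $M/d$. Scaling $k$ with $T$, as [1] recommends on statistical grounds, is therefore forced by routing at high orders but not at low ones.

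## 4 Conclusion

For linear routers on additive compositions with specialized experts, the square-root barrier comes from insisting that no wrong expert be activated. A small fraction of spare experts removes it entirely when $T=O(d)$ and beats it polynomially for every polynomial $T$.

For $T=d^A$ with $A>1$, we have not determined the exponent of the largest routable order. We also do not know whether general schemes reach $M=d/\mathrm{poly}(\lambda)$. Our embeddings are designed and our constants are large, so we make no claim that training finds these schemes or that they help at current model sizes. Replicated experts and non-additive inputs are outside the model.

## References

1. J. Zhao, P. Wang, J. Yang, R. Cai, G. Liu, J. Srinivasa, R. R. Kompella, Y. Liang, Z. Wang. Sparse mixture-of-experts for compositional generalization: Empirical evidence and theoretical foundations of optimal sparsity. arXiv:2410.13964.
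2. N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.
3. D. Yu et al. Skill-Mix: A flexible and expandable family of evaluations for AI models. ICLR, 2024.
4. S. Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.
5. Q. Huang et al. Harder tasks need more experts: Dynamic routing in MoE models. ACL, 2024.
6. E. Boix-Adserà, P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839.
7. S. Ghosh, H. Nguyen, A. Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
8. S. He, B. Yang, J. Hu, Z. Gao, Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
9. H. Wong, S. Goel, E. Boix-Adserà. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301.
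10. X. O. He. Mixture of a million experts. arXiv:2407.04153.
11. N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.
12. N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.
13. K. Schnass, P. Vandergheynst. Average performance analysis for thresholding. IEEE Signal Processing Letters, 2007.
14. A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. SIAM Journal on Computing, 2005.
15. P. Indyk, H. Q. Ngo, A. Rudra. Efficiently decodable non-adaptive group testing. SODA, 2010.
16. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. Allerton, 2008.
17. J. Bruck, J. Gao, A. Jiang. Weighted Bloom filter. ISIT, 2006.
18. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.
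19. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
20. N. Alon. Perturbed identity matrices have high rank: Proof and applications. Combinatorics, Probability and Computing, 2009.
21. J. Fox, B. Sudakov. Dependent random choice. Random Structures & Algorithms, 2011.
22. W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Transactions on Information Theory, 1964.
23. A. E. Brouwer, H. Van Maldeghem. *Strongly Regular Graphs.* Cambridge University Press, 2022.

## A Complete Proofs of the Main Results

We prove the theorems first. The three supporting lemmas are stated and proved in Section A.8.

### A.1 Proof of Theorem 1(a)

Set $L=\lceil160\lambda/\varepsilon\rceil$, $q=\lceil160/(\varepsilon\eta)\rceil$ and $w=q^{2L}$. For $C$ large enough, the hypothesis implies
$$M\le d/(200\lambda w^4). \tag{2}$$
In particular $T\ge L$.

**Construction.** Divide the skills into classes $1,\dots,L$, each of size at most $2T/L$. A skill $i$ of class $a$ has $w_i=q^{2a}$ *probes*, each of weight $q^{-a}$. Each of the $d$ coordinates has
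$$D_a=\lceil4\lambda q^{2a}/L\rceil\le\varepsilon q^{2a}/32$$
slots for class $a$. Independently for each class, place its probes in its slots by a uniformly random injection.

Let $e_i(z)$ be the total weight of the probes of $i$ at coordinate $z$, and let $r_i=e_i$. Then $\|e_i\|\ge1$. Normalizing these vectors only reduces interference, so it suffices to bound the interference before normalization.

**Expansion.** At most half the slots of each class are used. Hence, given the positions of any other probes, a probe lands on a specified coordinate with probability at most $2/d$.

Expose the probes of a set of $x$ skills one at a time. The probability that at least $2x$ of them land on a coordinate already hit by this set is at most
$$\binom{xw}{2x}\left(\frac{2xw}d\right)^{2x}\le\left(\frac{exw^2}{d}\right)^{2x}.$$
There are at most $(eT/x)^x$ such sets. By (2), for $x\le3M$ the product is $(e^3\lambda w^4x/d)^x\le3^{-x}$. We may therefore fix a placement in which every set $X$ of at most $3M$ skills hits at least $\sum_{i\in X}(w_i-2)$ coordinates.

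**Private and stray probes.** Suppose that $|S|\le M$ and that $J$ is a set of $\lfloor\eta|S|\rfloor+1$ indices with $I_j(S)\ge\varepsilon$. Then $X=S\cup J$ has at most $3M$ elements.

By Hall's theorem, each $i\in X$ can be assigned $w_i-2$ of the coordinates it hits, with no coordinate assigned twice. At each coordinate assigned to $i$, call one probe of $i$ *private*. Call its other two probes *stray*.

Let $y_z$ be the total weight of the stray probes of $S$ at coordinate $z$. There are $2|S|$ such probes in all, so $\sum_zy_z\le2|S|/q$. A coordinate holds at most one private probe. Thus, for $j\in J$ of class $a$,
$$I_j(S)\le\frac1q\sum_{z\text{ assigned to }j}y_z+\frac2{q^2}+\frac2{q^a}\max_{z\text{ hit by }j}y_z .$$
Since $2/q^2\le\varepsilon/4$, either the first term is at least $\varepsilon/4$, or $j$ hits a coordinate $z$ with $y_z\ge\varepsilon q^a/4$.

**Counting.** The first terms sum to at most $2|S|/q^2$ over $j\in J$. So the first alternative holds for at most $8|S|/(\varepsilon q^2)\le|S|/q$ indices.

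Now fix a coordinate $z$ that witnesses the second alternative. Let $a\le L$ be the largest class with $y_z\ge\varepsilon q^a/4$. Then $z$ witnesses at most
$$\sum_{a'\le a}D_{a'}\le\varepsilon q^{2a}/16$$
indices. The probes of classes at most $a$ at $z$ have total weight at most $\sum_{a'\le a}D_{a'}q^{-a'}\le\varepsilon q^a/16$. The rest of $y_z$, which is at least $3\varepsilon q^a/16$, comes from probes of weight at most $q^{-a-1}$.

Hence $z$ holds at least $3\varepsilon q^{2a+1}/16$ stray probes of $S$, which is at least $3q$ for each index it witnesses. The second alternative therefore holds for at most $2|S|/(3q)$ indices.

Altogether $|J|\le2|S|/q\le\eta|S|$, a contradiction. ∎

### A.2 Proof of Theorem 1(b)

Set $t=\lceil16\lambda\rceil$, $\Lambda=\lceil480t/(\varepsilon\eta)\rceil$ and $y=(d/(2t))^{1/3}$. The hypothesis gives $\lambda^{8/3}(\varepsilon\eta)^{-2}\le cd^{1/6}$, and hence $\lambda^{10/3}(\varepsilon\eta)^{-2}\le c^2d^{1/3}$. For $c$ small enough, there is therefore a prime $q\in[y/2,y]$, and it satisfies
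$$20t\Lambda^2\le q,\qquad 3M\le q^2/\Lambda^2. \tag{3}$$
In particular $q>10^{10}$.

We use the affine polar graph $VO_4^-(q)$ [23]. It has $q^4$ vertices and is regular of degree $(q^2+1)(q-1)$. Its other eigenvalues are $-(q^2-q+1)$, with multiplicity $(q^2+1)(q-1)$, and $q-1$. Its adjacency matrix $\Gamma$ thus satisfies
$$\operatorname{rank}\big((q-1)I-\Gamma\big)\le q^3,\qquad v^\top\Gamma v\le q\|v\|^2+\frac1q\Big(\sum_zv_z\Big)^2\quad\text{for all }v. \tag{4}$$

Put $D=40q/\Lambda$. Call a nonempty vertex set $X$ *small* if $|X|\le q^2/\Lambda^2$.

**Step 1: fewer than $\Lambda^2|X|$ vertices have at least $D/8$ neighbors in a small set $X$.** Otherwise, let $J$ consist of exactly $\Lambda^2|X|$ such vertices, and put $v=\mathbf 1_X+\Lambda^{-1}\mathbf 1_J$. Then $v^\top\Gamma v\ge10q|X|$. But (4) bounds this quantity by $4q|X|+4\Lambda^2|X|^2/q\le8q|X|$.

**Step 2: some set $V$ of $tq^3$ vertices contains no small set of minimum degree at least $D$.** Put $\sigma=48(\log q)/D$. By (3), $\sigma\le(\log q)/\sqrt q$, so $\sigma\le1$ and $q^{8\sigma}\le2$. For a vertex set $F$, let $\mathcal C(F)$ be the set of vertices with at least $24\log q$ neighbors in $F$.

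Let $X$ be small and induce a graph of minimum degree at least $D$. Sample $F\subseteq X$ at rate $\sigma$. By Chernoff's bounds, each vertex of $X$ lies outside $\mathcal C(F)$ with probability at most $q^{-6}$. Each vertex with fewer than $D/8$ neighbors in $X$ lies inside $\mathcal C(F)$ with probability at most $q^{-6}$. By Markov's inequality and Step 1, some $F$ therefore satisfies
$$1\le|F|\le2\sigma|X|,\qquad X\subseteq\mathcal C(F),\qquad|\mathcal C(F)|\le\Lambda^2|X|.$$

Choose $V$ uniformly among sets of $tq^3$ vertices. For each $x\ge1$, there are at most $q^{8\sigma x}\le2^x$ nonempty sets $F$ of size at most $2\sigma x$. If $|\mathcal C(F)|\le\Lambda^2x$, then
$$\Pr\big(|V\cap\mathcal C(F)|\ge x\big)\le(e\Lambda^2t/q)^x\le(e/20)^x.$$
Since $\sum_{x\ge1}(e/10)^x<1$, the required $V$ exists.

**Step 3: the scheme.** Let $\Gamma_V$ be the principal submatrix on $V$. On the index set $V\times[t]$, define
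$$G=I+\frac{\Gamma_V}{q-1}\otimes(\mathbf 1\mathbf 1^\top-I_t)=\Big(I-\frac{\Gamma_V}{q-1}\Big)\otimes I_t+\frac{\Gamma_V}{q-1}\otimes\mathbf 1\mathbf 1^\top.$$
The first expression shows that $G$ is nonnegative with unit diagonal. The second shows that its rank is at most $2tq^3\le d$. It has $t^2q^3\ge T$ rows. Keep any $T$ indices and factor $G_{jl}=\langle r_j,e_l\rangle$ in $\mathbb R^d$.

Let $X$ be a nonempty set of at most $3M$ indices. Its projection to $V$ is small. By Step 2, the projection can be ordered so that each vertex has fewer than $D$ later neighbors. Consequently
$$\sum_{j\in X}I_j(X)\le\frac{2tD}{q-1}|X|\le\frac{160t}{\Lambda}|X|\le\frac{\varepsilon\eta}3|X|.$$
Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 1(c)

Set
$$n=\lceil CA^3\rceil,\qquad p=1+\sqrt{n/2},\qquad \gamma_0=\frac{\log2}{2\log(n^2/2)}.$$
Choose $C$ so that $5A/p\le\gamma_0/4$, and then choose $c$ so that $\gamma\le\gamma_0/20$. Let $\ell$ be the largest integer with $(n^2/2)^\ell\le d$. Then $n^{\ell+1}\ge d^{1/2+\gamma_0}$. With $\tau=n^{-\ell/2}T^{5/p}$, for $d\ge d_0(A)$ we have
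$$\tau\sqrt M\le\sqrt n\,d^{-4\gamma}\le\varepsilon\eta/30. \tag{5}$$

**Construction.** For $\xi\in\{\pm1\}^n$, let
$$\psi(\xi)=\big(1,(\sqrt{2/n}\,\xi_u\xi_v)_{u<v}\big).$$
This vector has at most $n^2/2$ coordinates, and $\langle\psi(\xi),\psi(\xi')\rangle=\langle\xi,\xi'\rangle^2/n$. Let $r_i=e_i$ be independent copies of
$$e=n^{-\ell/2}\,\psi(\xi^1)\otimes\dots\otimes\psi(\xi^\ell),$$
where all signs are independent and uniform. These are unit vectors in dimension at most $d$, with nonnegative inner products.

**A tail bound.** The hypercontractive inequality [19] states that, for $p\ge2$, a multilinear polynomial $f$ in uniform signs with coefficients $f_Y$ satisfies $\|f\|_p^2\le\sum_Y(p-1)^{|Y|}f_Y^2$.

The coordinates of $n^{\ell/2}e$ are distinct monomials, and one of degree $2h$ has coefficient $(2/n)^{h/2}$. Hence $\|\langle e,v\rangle\|_p\le n^{-\ell/2}$ for each unit vector $v$. By Markov's inequality, $\Pr(\langle e,v\rangle\ge\tau)\le T^{-5}$.

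There are at most $T^{4h}$ pairs of disjoint nonempty sets $P,J$ with $|J|=h$ and $|P|\le3h$. Condition on the vectors indexed by $P$ and take a union bound, using $\sum_{h\ge1}T^{-h}<1$. We may then fix the embeddings so that every such pair satisfies
$$\min_{j\in J}\langle e_j,x_P\rangle<\tau\|x_P\|. \tag{6}$$

**The densest set.** Choose a nonempty $X$ with $|X|\le3M$ that maximizes $D=|X|^{-1}\sum_{j\in X}I_j(X)$. By Lemma 6 it suffices to show $D\le\varepsilon\eta/3$, so assume $D>0$.

Deleting $j$ lowers the sum by $2I_j(X)$. Maximality therefore gives $I_j(X)\ge D/2$ for every $j\in X$.

Choose a uniformly random subset $P\subseteq X$, and let $J=\{j\in X\setminus P:I_j(P)\ge D/4\}$. By symmetry, each $j\in X$ lies in $J$ with probability at least $1/4$. Fix $P$ with $|J|\ge|X|/4$. Then $1\le|P|\le3|J|$, and
$$\|x_P\|^2\le\|x_X\|^2=|X|(1+D).$$
Now (6) gives $D^2<48\tau^2M(1+D)$. By (5), this forces $D<1$, and then $D\le10\tau\sqrt M\le\varepsilon\eta/3$. ∎

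### A.4 Proof of Theorem 2

**Notation for the lower bounds.** Fix a scheme that routes order $M$ at sparsity $k=M+s$. For $i\ne j$, put
$$u_{ij}(B)=\langle r_i-r_j,x_B\rangle,\qquad\alpha_{ij}=\langle r_i-r_j,e_i-e_j\rangle=\alpha_{ji}.$$
For $i,j\notin B$, say that $i$ *beats $j$ over $B$* if $g_i(B\cup\{i\})>g_j(B\cup\{i\})$. We use two facts.

- **(F1)** If $|B|\le M-1$, then each $i\notin B$ fails to beat at most $k$ indices over $B$. If $|B|=M-1$, it fails to beat at most $s$. For the latter, apply Definition 1 to the member of $B\cup\{i\}$ with the lowest logit.
- **(F2)** If $i$ beats $j$ over $B$ and $j$ beats $i$ over $B'$, then $u_{ij}(B')-u_{ij}(B)<\alpha_{ij}$. This follows by adding the two defining inequalities.

Given disjoint pairs $\{i_a,j_a\}$ with $\alpha_{i_aj_a}>0$, define their *pair matrix* by
$$H_{ab}=\langle r_{i_a}-r_{j_a},\,e_{i_b}-e_{j_b}\rangle/\alpha_{i_aj_a}.$$
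It has unit diagonal and rank at most $d$. Every principal submatrix $H'$ therefore satisfies
$$(\operatorname{tr}H')^2\le d\,\|H'\|_F^2. \tag{7}$$

Let $W_{ab}=\min\{1,|H_{ab}|/4\}$ for $a\neq b$, and $W_{aa}=0$. For any matrix $W$ with entries in $[0,1]$, say that a set $P$ of columns *lights* row $a$ if $\sum_{b\in P}W_{ab}\ge1$.

**Part (a).** Assume $M\ge2$, and take any $n=\lfloor T/2\rfloor\ge3d$ disjoint pairs. Since $s=0$, (F2) applies to all sets $B,B'$ of size $M-1$ that avoid $i$ and $j$. Taking $B=B'$ gives $\alpha_{ij}>0$.

Fix a pair $a=\{i,j\}$ and $M-1$ other pairs. From each of the latter, put the endpoint with larger $u_{ij}$ in $B'$ and the other endpoint in $B$. Then (F2) shows that any $M-1$ off-diagonal entries of row $a$ of $H$ have absolute sum below $1$.

The squared norm of each row is thus at most $2+n/(M-1)^2$. By (7), $n\le2d+dn/(M-1)^2$, which gives $(M-1)^2\le3d$.

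**Part (b).** Take $k=k^*$. The claim is immediate if $M\le4$ or $k>T/1000$, so assume neither. Put $m=\lfloor(M-1)/2\rfloor\ge M/3$ and $K=8k$.

Lemma 7 gives a pair matrix of size $n\ge T/8$ in which any set of at most $m$ columns lights at most $8s$ rows outside itself. Such a set lights at most $8s+m\le K$ rows in all. Lemma 8 then gives a set $U$ of at least $n/2$ indices on which the row sums of $W$ are at most $\Delta=256n/m$.

Let $t=8s+1$. If $t>m$, the claim follows from $M\le d$. Otherwise put $h=\lfloor m/t\rfloor\ge m/(2t)$. Call row $a$ *fragile* if some set $P_a\not\ni a$ of at most $h$ columns lights it.

Join fragile rows $a,b$ if $b\in P_a$ or $a\in P_b$. This graph has average degree at most $2h$. It has no independent set of size $t$, because the union of the corresponding sets $P_a$ would have size at most $m$ and light $t$ rows outside itself. By Turán's theorem, there are at most $(2h+1)t\le3m\le n/4$ fragile rows.

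In a row that is not fragile, the $h$ largest entries of $W$ sum to less than $1$, and all the others are below $1/h$. In particular $|H_{ab}|=4W_{ab}$ for $b\ne a$. For such a row $a\in U$,
$$\sum_{b\in U}H_{ab}^2\le17+16\Delta/h.$$
Apply (7) to the non-fragile indices in $U$. This gives $n/4\le17d+4096\,dn/(mh)$. Since $17d\le n/8$, we obtain $mh\le2^{15}d$. Hence $8s+1\ge m^2/(2^{16}d)$. ∎

### A.5 Proof of Theorem 3

Again we may assume $M\ge5$ and $k=k^*\le T/1000$. Take $m,K,n,H,W,U,\Delta$ from Lemmas 7 and 8 as above, and restrict $H$ and $W$ to $U$. Write $\rho=K/n\le64k/T$. We bound the weighted number of four-cycles in $W$ from above using the routing property, and from below using the rank.

**Upper bound.** Let $Q=WW^\top$ and fix a row $a$. We have $Q_{aa'}\le\Delta$ for all $a'$, and $\sum_{a'}Q_{aa'}\le\Delta^2$.

For $x\ge x_0=8+64\Delta/m$, apply Lemma 8(ii) with $\pi_b=8W_{ab}/x$. It gives
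$$|\{a':Q_{aa'}\ge x\}|\le32K\Delta/(mx).$$
Integrating $2x$ times this count over $[0,\Delta]$ yields $\sum_{a'}Q_{aa'}^2\le2x_0\Delta^2+64K\Delta^2/m$. Since $K\ge m$,
$$\sum_{a,a'}Q_{aa'}^2\le Cn^4(\rho+1/m)/m^3. \tag{8}$$

**Removing large entries.** Sample $V\subseteq U$ at rate $\theta=m/(4K)$, and put $N=\theta n=m/(4\rho)$. Obtain $V'$ by deleting every $b\in V$ for which $W_{ab}=1$ for some $a\in V$.

By Lemma 8(i), each column contains at most $2K/m$ ones, none on the diagonal. Hence $N/4\le\mathbb E|V'|\le N$. On $V'$, the off-diagonal entries satisfy $|H_{ab}|=4W_{ab}$.

**Lower bound.** Let $\|\cdot\|_4$ denote the Schatten 4-norm, so that
$$\|Y\|_4^4=\sum_{a,a',b,b'}Y_{ab}Y_{a'b}Y_{ab'}Y_{a'b'}.$$
Hölder's inequality for singular values gives $|V'|=\operatorname{tr}H_{V'}\le d^{3/4}\|H_{V'}\|_4$. Separating the diagonal and comparing entries, we get
$$|V'|^4\le8d^3\big(|V'|+256\|W_V\|_4^4\big). \tag{9}$$

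Since $W$ has zero diagonal, the only coincidences possible in a nonzero term of $\|W_V\|_4^4$ are $a=a'$ and $b=b'$. Thus
$$\mathbb E\|W_V\|_4^4\le\theta^4\sum_{a,a'}Q_{aa'}^2+2\theta^3n\Delta^2+\theta^2n\Delta.$$
As $\theta\Delta=64/\rho$, the last two terms and $\mathbb E|V'|$ are each at most $CN/\rho^2=64CN^4\rho/m^3$.

Take expectations in (9), and use (8) and Jensen's inequality:
$$(N/4)^4\le Cd^3N^4(\rho+1/m)/m^3.$$
The theorem follows because $m\ge M/3$. ∎

### A.6 Proof of Theorem 4

We may assume $k\le T/8$. Scale each $r_i$ down so that $G_{ii}=1$, which preserves the hypotheses. Apply Lemma 8 to $W_{jl}=\min\{1,G_{jl}\}$ with $(n,m,K)=(T,M,k)$, obtaining $U$.

Define $f_j(z)=\sqrt{r_j(z)e_j(z)}$. The $f_j$ are unit vectors. By Cauchy–Schwarz,
$$\langle f_j,f_l\rangle\le\min\{1,\sqrt{G_{jl}G_{lj}}\}\le W_{jl}+W_{lj}.$$
Summing over $j,l\in U$ gives
$$\sum_z\Big(\sum_{j\in U}f_j(z)\Big)^2\le512\,T^2/M. \tag{10}$$

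Fix a coordinate $z$ and a level $y\in[4/M,1]$. Let $N_z(y)$ count the $j\in U$ with $f_j(z)^2\ge y$, and put $h=\lceil1/y\rceil\le M/2$. If $N_z(y)\ge h$, let $P$ consist of the $h$ counted indices with the smallest $r_j(z)$.

For every other counted $j$ and every $l\in P$, we have $G_{jl}\ge r_j(z)e_l(z)\ge f_l(z)^2\ge y$. So $P$ lights $j$. In either case, Lemma 8(i) gives
$$N_z(y)\le h+2kh/M\le6k/(My).$$

Set $y_0=M/(2^{13}d)$, which is at least $4/M$ when $C$ is large. The sum $\sum_{j\in U}\sum_zf_j(z)^2$ equals $|U|\ge T/2$. By (10) and Cauchy–Schwarz, the terms below $y_0$ contribute at most
$$\sqrt{y_0}\sum_z\sum_{j\in U}f_j(z)\le T\sqrt{512\,y_0d/M}=T/4.$$
Integrating the bound on $N_z$, the other terms contribute at most $(6dk/M)\log(e/y_0)$. This quantity must be at least $T/4$, which proves the theorem. ∎

### A.7 Proof of Corollary 5

For the first row, choose a prime $p\in[\sqrt d/2,\sqrt d]$, so that $p\ge d^{1/3}$ for large $d$. Following [22], assign the skills distinct polynomials over $\mathbb F_p$ of degree below $\lceil3A\rceil$. Let $r_i=e_i$ be the normalized indicator of the graph of the $i$th polynomial in $\mathbb F_p^2$. Distinct vectors have inner product in $[0,3A/p]$, so every interference is below $1$.

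The lower bounds in the second and third rows follow from Theorem 2(b). Their upper bounds follow from Theorem 1(a) and 1(c), respectively, with $\varepsilon=1$. The last row follows from Theorem 3 and (1). ∎

### A.8 Supporting Lemmas

**Lemma 6.** *Suppose a scheme has zero biases and $G$ is nonnegative with unit diagonal. If $\sum_{j\in X}I_j(X)\le\varepsilon\eta|X|/3$ whenever $|X|\le3M$, then it is an $(M,\varepsilon,\eta)$-scheme.*

*Proof.* Otherwise there are a nonempty $S$ with $|S|\le M$ and a set $J$ of $\lfloor\eta|S|\rfloor+1\le2|S|$ indices with $I_j(S)\ge\varepsilon$. For $X=S\cup J$, this gives the contradiction
$$\varepsilon\eta|S|<\sum_{j\in X}I_j(X)\le\varepsilon\eta|S|.\qquad∎$$

**Lemma 7.** *Suppose a scheme routes order $M\ge5$ at sparsity $k=M+s\le T/1000$, and put $m=\lfloor(M-1)/2\rfloor$. Then there are $n\ge T/8$ disjoint pairs with positive $\alpha$ such that, in the associated matrix $W$, every set $P$ of at most $m$ columns lights at most $8s$ rows outside $P$.*

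*Proof.* Set aside a set $F$ of $M-1$ skills. From the others, remove $\lfloor T/4\rfloor$ pairs one at a time, always choosing a remaining pair with the largest $\alpha$. Let $Z$ be the set that is left. Then $|Z|\ge T/2-M>8k$, and every chosen pair $\{i,j\}$ satisfies
$$\alpha_{iz},\alpha_{jz}\le\alpha_{ij}\qquad\text{for all }z\in Z. \tag{11}$$

Let $B$ be disjoint from $Z$, with $|B|\le M-1$. Call $i\notin B\cup Z$ *exceptional for $B$* if more than $|Z|/8$ elements of $Z$ fail to beat $i$ over $B$. By (F1) and double counting, at most $8k$ indices are exceptional. At most $8s$ are exceptional if $|B|=M-1$.

Discard the pairs with an endpoint that is exceptional for $\emptyset$. At least $\lfloor T/4\rfloor-8k\ge T/8$ pairs remain. Let $\{i,j\}$ be a remaining pair that avoids $B$ and has no endpoint exceptional for $B$. We claim that
$$\sum_{l\in B}|u_{ij}(\{l\})|<4\alpha_{ij}. \tag{12}$$

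Split $B$ into $B_+$ and $B_-$ according to the sign of $u_{ij}(\{l\})$. Choose $z\in Z$ such that:

- $z$ beats both $i$ and $j$ over both $\emptyset$ and $B$. This excludes at most $|Z|/2$ choices.
- Both $i$ and $j$ beat $z$ over both $B_+$ and $B_-$. This excludes at most $4k<|Z|/2$ choices.

Apply (F2) to $i$ and $z$. The sets $(B_\pm,\emptyset)$ give $-u_{iz}(B_\pm)<\alpha_{iz}$. The sets $(B_\mp,B)$ give $u_{iz}(B_\pm)<\alpha_{iz}$. The same holds with $j$ in place of $i$. Since $u_{ij}=u_{iz}-u_{jz}$, (11) gives $|u_{ij}(B_\pm)|<2\alpha_{ij}$, which proves (12).

Taking $B=\emptyset$ shows that every remaining pair has $\alpha_{ij}>0$. Given $P$, let $B$ consist of the endpoints of its pairs, padded from $F$ to size $M-1$. By (12), all but at most $8s$ pairs $a\notin P$ satisfy $\sum_{b\in P}|H_{ab}|<4$, and these are not lit. ∎

**Lemma 8.** *Let $W\in[0,1]^{n\times n}$, and let $m,K$ be integers with $2\le m\le K\le n/8$. Suppose every set of at most $m$ columns lights at most $K$ rows. Then there is $U\subseteq[n]$ with $|U|\ge n/2$ such that the following hold in the principal submatrix on $U$.*

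*(i) Every set $P$ with $|P|\le m/2$ lights at most $2K|P|/m$ rows.*

*(ii) If $\pi\in[0,1]^U$ and $\|\pi\|_1\le m/8$, then at most $4K\|\pi\|_1/m$ rows $a$ have $\sum_b\pi_bW_{ab}\ge8$.*

*(iii) All row and column sums are at most $\Delta=256n/m$.*

*Proof.* Start from $U=[n]$. While some $P\subseteq U$ violates (i), delete $P$ and the rows of $U$ that it lights. The total size of these sets $P$ stays below $m/2$. Indeed, on first reaching $m/2$, their union would have size at most $m$ and light more than $K$ rows. The process therefore deletes at most $m/2+K$ indices and ends with (i).

For (ii), include each $b$ in a random set $P$ independently with probability $\pi_b$. Then $\Pr(|P|>m/2)\le1/4$. If $\sum_{b\in P}W_{ab}$ has mean $\mu\ge8$, its variance is at most $\mu$. By Chebyshev's inequality, it is below $1$ with probability at most $\mu/(\mu-1)^2<1/4$.

So for each such row, with probability at least $1/2$, the row is lit and $|P|\le m/2$. Taking expectations in (i) gives (ii).

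For (iii), apply (ii) with $\pi_b=m/(8n)$. At most $K/2$ rows have sum at least $64n/m$, and we delete those indices. The remaining entries sum to at most $64n^2/m$. Hence at most $n/4$ columns have sum above $\Delta$, and we delete those indices too.

Deletion preserves (i) and (ii). In total at most $2K+n/4\le n/2$ indices have been removed. ∎
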